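# Rényi Mutual Learning Is Polynomially More Sample-Efficient than KL Mutual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Deep Mutual Learning, untrained students fit the labels and imitate each other's predictions. This paper proves that the divergence used for imitation can change the exponent of the sample complexity. We consider identical one-neuron students trained by online SGD on a $d$-dimensional Gaussian single-index classification task, with an odd link of information exponent $k\ge3$. With the Kullback–Leibler divergence, as with independent training, every student in a cohort of any polynomial size stays at chance level for $\tilde\Omega(d^{k-1})$ samples. With a Rényi divergence of any order $\alpha\ne1$, a nondegenerate link and a suitable constant temperature, every student in a sufficiently large polynomial cohort approaches the Bayes error after $\tilde O(d^{k/2})$ samples. This matches the statistical query lower bound for the task. Smaller cohorts, of any size $K=d^{\Omega(1)}$, need only $\tilde O(d^{k-1}K^{-(k-2)/(k-1)}+d^{k/2})$ samples.

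## 1 Introduction

A group of untrained students has no evident source of knowledge beyond the labels that each member already sees. Nevertheless, in Deep Mutual Learning (DML) [18], identical networks improve when each is penalized for its Kullback–Leibler (KL) divergence from the others, and the gain grows with the cohort. Huang et al. [14] replaced the KL divergence by the Rényi divergence of order $\alpha$ and observed further gains. They interpret the order in their method, RDML, as a regularization strength. They prove that its gradients converge up to a bounded bias, and leave open why it generalizes better.

There are two questions here. Can identical peers teach each other something that none of them would learn alone? And is the order anything more than a weight? For nearby distributions, the Rényi divergence is approximately $\alpha$ times the KL divergence, which suggests that it is not.

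We answer both questions affirmatively in the single-index model, a standard test case for feature learning. The sample sizes below omit logarithmic factors.

| Training | Cohort size | Samples |
|---|---|---|
| Independent | any polynomial | at least $d^{k-1}$ |
| DML ($\alpha=1$) | any polynomial | at least $d^{k-1}$ |
| RDML ($\alpha\neq1$) | $d^{\Omega(1)}\le K\le d^{(k-1)/2}$ | at most $d^{k-1}/K^{(k-2)/(k-1)}$ |
| RDML ($\alpha\neq1$) | any polynomial $K\ge d^{(k-1)/2}$ | at most $d^{k/2}$ |
| Any efficient statistical query algorithm [11] | – | at least $d^{k/2}$ |

The mechanism is as follows. The labels push all students slightly toward the target. For one student, this push is lost in the noise. In the mean weight vector of the cohort, most of the noise cancels and the push remains. No student sees this mean, because only predictions are exchanged. The KL gradient is affine in the peer's prediction, and it transmits the peer's direction as weakly as the labels transmit the target. The Rényi gradient is nonlinear, and it attracts even orthogonal students to each other. The mean therefore grows exponentially and is passed on to every student.

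The contributions are: 1) a criterion for orthogonal students to attract each other; 2) a lower bound for DML that allows adaptive learning rates and divergence weights; 3) a test error guarantee for RDML that improves with the cohort size and reaches the statistical query threshold.

## 2 Deep Mutual Learning of a Single-Index Model

We first fix the notation. Inputs are $x\sim N(0,I_d)$, and labels $y\in\{\pm1\}$ satisfy
$$\mathbb E[y\mid x]=h(\langle w_*,x\rangle)$$
for an unknown unit vector $w_*$. We write $g$ for a standard Gaussian variable and $h_a$ for the coefficients of $h$ in the orthonormal Hermite basis. The following assumption holds throughout.

**Assumption 1.** The link $h:\mathbb R\to[-1,1]$ is odd and smooth, and each of its derivatives is bounded. Its *information exponent* $k=\min\{a:h_a\ne0\}$ is finite and at least $3$. In particular, $k$ is odd.

A student is a unit vector $w$. As usual in this model [5,10], its activation is matched to the link. For an inverse temperature $\varepsilon>0$, let $z=\varepsilon h$ and
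$$\mathbb P_w(y\mid x)=\frac{e^{yz(\langle w,x\rangle)}}{2\cosh z(\langle w,x\rangle)}.$$
The student predicts the more probable label and breaks ties at random. Its test error is $\operatorname{err}(w)$. The Bayes error is $\operatorname{err}(w_*)=\frac12(1-\mathbb E|h(g)|)<\frac12$.

We let $d\to\infty$ with $h,\varepsilon,\alpha$ fixed, and write $\ell=\log d$. The cohort size always satisfies $2\le K\le d^{C_0}$ for an arbitrary constant $C_0$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$.

### 2.1 Rényi Divergence Deep Mutual Learning

For $\alpha>0$, the Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},$$
and $D_1$ is its limit, the KL divergence. The loss of student $i$ on one example is
$$\mathcal L_i=-\log\mathbb P_{w_i}(y\mid x)+\frac{\lambda}{K-1}\sum_{j\ne i}D_\alpha\big(\mathbb P_{w_j}(\cdot\mid x)\,\big\|\,\mathbb P_{w_i}(\cdot\mid x)\big).$$
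The weight $\lambda=1$ gives the loss of [14], which is DML when $\alpha=1$. The weight $\lambda=0$ gives independent training.

## 3 Properties of RDML

This section states the results, and the appendices contain the proofs. The students run online SGD on the sphere. They share each example, as in [18], so the number of steps is the total number of samples used by the cohort.

> **Algorithm 1: Online SGD for (R)DML**
>
> 1. Draw $w_1,\dots,w_K$ independently and uniformly from the unit sphere.
> 2. For $t=0,1,\dots$, draw a fresh example $(x,y)$. Using the weight $\lambda_t$, simultaneously replace every $w_i$ by the normalization of $w_i-\eta_t(I-w_iw_i^\top)\nabla_{w_i}\mathcal L_i$.

The expected divergence between two students depends only on their overlap $r=\langle w_i,w_j\rangle$. We call its negative derivative in $r$ the *peer kernel*. For standard Gaussians $g,\tilde g$ with correlation $r$, it equals
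$$\psi_\alpha(r)=\alpha\,\mathbb E\big[\operatorname{sech}^2\big((1-\alpha)z(g)+\alpha z(\tilde g)\big)\,z'(g)z'(\tilde g)\big].$$
Thus $\psi_\alpha(r)>0$ means that students at overlap $r$ attract each other. Random initializations are nearly orthogonal, so the decisive value is $\psi_\alpha(0)$.

Call $h$ *nondegenerate* if $\mathbb E[g\,h(g)^a]\ne0$ for some integer $a\ge1$. Since $h$ is bounded, this fails only if $\mathbb E[g\mid h(g)]=0$ almost surely.

**Proposition 1.**

(a) $\psi_1(r)=O(r^{k-1})$ for every $\varepsilon$.

(b) If $\alpha\ne1$ and $h$ is nondegenerate, then $\psi_\alpha(0)>0$ for all sufficiently small $\varepsilon$. For $\alpha=1/2$ this holds for every $\varepsilon$.

(c) Suppose that $\mathbb E[g\,h(g)^3]\ne0$ and that $h^2$ has no Hermite terms of degrees $1,\dots,k-1$. If $\alpha\ne1$, then $\psi_\alpha>0$ on all of $[-1,1]$ for all sufficiently small $\varepsilon$. Such links exist for every odd $k\ge3$.

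### 3.1 Generalization Guarantees

A single student needs about $d^{k-1}$ samples [5]. The first theorem shows that KL peers do not lower this exponent.

**Theorem 1.** Let $\alpha=1$ and fix $\Lambda\ge1$. Let $0\le\eta_t\le\Lambda/d$ and $0\le\lambda_t\le\min(\Lambda,K-1)$ be arbitrary functions of the past. With probability $1-o(1)$,
$$|\langle w_i(t),w_*\rangle|\le\frac{\ell}{\sqrt d}\qquad\text{and}\qquad\operatorname{err}(w_i(t))\ge\frac12-o(1)$$
for all students $i$ and all $t\le d^{k-1}/\ell^{2k-2}$.

The main theorem uses two stages. In the first, the peers bring every student to an overlap of about $\theta$ with the target. In the second, the labels complete the task.

**Theorem 2.** Suppose that $\psi_\alpha(0)>0$. Fix $c_0>0$, and let
$$d^{-1/2+c_0}\le\theta\le d^{-1/4},\qquad\theta^{k-2}\le\lambda\le1,\qquad K\ge\lambda^2\theta^2d^{k-1}.$$
Let $\lambda'=0$. If $\psi_\alpha\ge0$ on $[-1,1]$, any $\lambda'\in[0,1]$ is also allowed. There are deterministic rates $\eta,\eta'\le1/d$ and lengths $n,n'$, independent of $w_*$, with
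$$n+n'=\tilde O\big(d\,\theta^{-2(k-2)}\big)$$
and the following property. Run Algorithm 1 for $n$ steps with $(\eta,\lambda)$ and then for $n'$ steps with $(\eta',\lambda')$. With probability $1-o(1)$, every student then satisfies
$$\langle w_i,w_*\rangle\ge1-d^{-1/4}\qquad\text{and}\qquad\operatorname{err}(w_i)\le\operatorname{err}(w_*)+O(d^{-1/8}).$$

Taking $\theta=d^{-1/4}$ and $\lambda=\lambda'=1$ gives a separation for the unmodified losses of [14] and [18].

**Corollary 1.** Let $h$ be as in Proposition 1(c), let $\alpha\ne1$, and let $\varepsilon$ be a sufficiently small constant. Let $K\ge d^{k-3/2}$ and $\lambda_t\equiv1$. After $\tilde O(d^{k/2})$ samples, RDML brings every student to within $o(1)$ of the Bayes error, with probability $1-o(1)$. With the same cohort, DML leaves every student at chance level for $\tilde\Omega(d^{k-1})$ samples, under every schedule with $\eta_t=O(1/d)$.

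For a smaller cohort, choose $\theta$ by $(d\theta^2)^{k-1}=\min(K,d^{(k-1)/2})$, and take $\lambda=\theta^{k-2}$ and $\lambda'=0$.

**Corollary 2.** Let $h$ be any nondegenerate link, let $\alpha\ne1$, and let $\varepsilon$ be as in Proposition 1(b). For every $K=d^{\Omega(1)}$, a two-stage schedule brings every student to within $o(1)$ of the Bayes error, with probability $1-o(1)$, after
$$\tilde O\Big(\frac{d^{k-1}}{K^{(k-2)/(k-1)}}+d^{k/2}\Big)$$
samples.

Both schedules lie in the class covered by Theorem 1. The gain is therefore due to the order of the divergence, and no reweighting of the KL term within that class reproduces it.

### 3.2 Computational Complexity of RDML

One step takes $O(Kd+K^2)$ operations, and each student communicates one scalar. The total running time is polynomial in $d$.

Damian et al. [11, Theorem 3.2] show that a statistical query algorithm making polynomially many queries to the oracle $\mathrm{VSTAT}(n)$ needs $n=\Omega(d^{k_*/2})$ to recover $w_*$. Here $k_*$ is the least positive degree of a Hermite polynomial of $\langle w_*,x\rangle$ whose conditional mean given $y$ is nonzero. In our model, this conditional mean is $yh_a$ in degree $a\ge1$, so $k_*=k$. RDML attains this threshold up to logarithmic factors.

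## 4 Related Work

DML [18], codistillation [3] and RDML [14] are supported mainly by experiments. Convergence guarantees for distillation among peers appear in [7,12,14]. Hara and Yamada [13] study mutual learning between students that have first learned from a teacher. Provable benefits of distillation are known when the teacher is a trained model or ensemble [1], or a sequence of checkpoints of a successful learner [16]. In our setting, no member of the cohort would succeed alone. We know of no earlier separation in sample complexity between two divergences for mutual learning.

Ben Arous, Gheissari and Jagannath [5] established the $d^{k-1}$ threshold for online SGD. Theorem 1 extends their lower bound to interacting students, and our second stage adapts their analysis of a warm start. The rate $d^{k/2}$ has been attained by explicit smoothing [10], by partial traces [11], by modified gradient algorithms [8], and by Langevin dynamics with weight averaging [17]. What is new here is that an exchange of predictions attains it, and that this depends on the order $\alpha$.

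The closest idea is due to Biroli, Cammarota and Ricci-Tersenghi [6], who average gradients over independent replicas in tensor PCA; see also [2,4]. The warm start at overlap $d^{-1/4}$ comes from this line of work. In addition, [6] derives heuristically the same dependence on the number of replicas as in Corollary 2. These methods combine replicas in weight space, which the students of Algorithm 1 never do.

Nonlinear label transformations and suitable losses are known to lower the information exponent [9,11,15]. They cannot do so for binary labels, since every function of such a label is affine. Proposition 1 shows that the Rényi divergence has this effect on the real-valued predictions of the peers.

## 5 Conclusion

We have shown that identical, untrained students can teach each other a feature with polynomially fewer samples than any of them needs alone. In the model studied here, the Rényi divergence achieves this at every order except the KL order.

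The model is stylized: it has one-neuron students, an odd link and a cohort that grows with the dimension. It does not account for the gains that [14] observed with two deep networks. Theorem 1 concerns the students themselves under bounded weights, and does not cover estimators computed afterwards from their parameters. Even exponents and the sharpness of the dependence on $K$ remain open.

## References

1. Z. Allen-Zhu, Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
2. A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.
3. R. Anil et al. Large scale distributed neural network training through online distillation. ICLR, 2018.
4. C. Baldassi et al. Unreasonable effectiveness of learning neural networks: From accessible states and robust ensembles to basic algorithmic schemes. PNAS, 2016.
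5. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
6. G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: Averaged gradient descent and its application to tensor PCA. arXiv:1905.12294.
7. I. Bistritz, A. Mann, N. Bambos. Distributed distillation for on-device learning. NeurIPS, 2020.
8. S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
9. S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
10. A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.
11. A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
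12. L. Q. Fang et al. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952.
13. K. Hara, T. Yamada. Optimization of the asymptotic property of mutual learning involving an integration mechanism of ensemble learning. arXiv:0709.3404.
14. W. F. Huang, J. Tao, C. Deng, M. Fan, W. Wan, Q. Xiong, G. Piao. Rényi divergence deep mutual learning. arXiv:2209.05732.
15. N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
16. A. Panigrahi, B. Liu, S. Malladi, A. Risteski, S. Goel. Progressive distillation induces an implicit curriculum. ICLR, 2025.
17. S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
18. Y. Zhang, T. Xiang, T. M. Hospedales, H. Lu. Deep mutual learning. CVPR, 2018.

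## Appendix A. Derivations

The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $h,\varepsilon,\alpha,c_0,C_0,\Lambda$. We take $d$ large and write $\psi=\psi_\alpha$. Tensor norms are Frobenius norms. The symbol $\operatorname{avg}$ denotes an average over indices in $\{1,\dots,K\}$, with repetitions allowed. In statements about one step, $\Delta$ is the increment and $\mathbb E$ is conditional on the past.

Put $w_0=w_*$ and
$$g_i=\langle w_i,x\rangle,\quad r_{ij}=\langle w_i,w_j\rangle,\quad q_i=r_{0i},\quad R=\max_{0\le i<j\le K}|r_{ij}|,\quad Q=\max_{i\ge1}|q_i|.$$
At initialization, $\Pr(|r_{ij}|>s)\le2e^{-ds^2/2}$ for $i\ne j$.

We use three standard Gaussian facts. In them, $H$ is smooth with polynomially bounded derivatives.

* **Stein's identities.** $\mathbb E[H(x)x]=\mathbb E\nabla H$ and $\mathbb E[H(x)\,x\otimes x]=\mathbb E[H]\,I+\mathbb E\nabla^2H$.
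* **Price's theorem.** For jointly Gaussian standard variables, the derivative of $\mathbb EH(g_1,\dots,g_p)$ in the correlation $r_{ab}$ is $\mathbb E\,\partial_a\partial_bH$. Hence its Taylor polynomial of degree $J-1$ at zero correlations has error $O(\max_{a<b}|r_{ab}|^J)$, uniformly over correlation matrices.
* **Mehler's formula.** At correlation $r$, we have $\mathbb E[u(g)v(\tilde g)]=\sum_au_av_ar^a$. Consequently, suppose that $u$ has no Hermite terms below degree $b$, and that the projection of $w_*$ on a subspace has norm $\tau$. If $H(x)$ depends only on the projection of $x$ on that subspace, then $|\mathbb E[u(g_0)H(x)]|\le\tau^b\|u\|_{L^2}\|H\|_{L^2}$.

Since $\operatorname{err}(w_i)=\frac12-\frac12\mathbb E[h(g_0)\operatorname{sgn}h(g_i)]$, Mehler's formula and the Lipschitz continuity of $h$ give
$$|\operatorname{err}(w_i)-\tfrac12|\le|q_i|^k,\qquad\operatorname{err}(w_i)-\operatorname{err}(w_*)\le\mathbb E|h(g_0)-h(g_i)|\lesssim\sqrt{1-q_i}.$$
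It therefore suffices to prove the statements about overlaps in both theorems.

With $z_i=z(g_i)$, the derivative of $D_\alpha(\mathbb P_{w_j}\|\mathbb P_{w_i})$ in $z_i$ is $\tanh z_i-\tanh((1-\alpha)z_i+\alpha z_j)$. This vanishes for $j=i$. Put $\bar\lambda=\lambda K/(K-1)$. One step is then
$$w_i\leftarrow\frac{w_i+v_i}{\sqrt{1+\|v_i\|^2}},\qquad v_i=\eta f_i\,(x-g_iw_i),\qquad f_i=yz'(g_i)+\operatorname{avg}_jF(g_i,g_j),\tag{1}$$
where
$$F(a,b)=\big[\bar\lambda\tanh\big((1-\alpha)z(a)+\alpha z(b)\big)-(1+\bar\lambda)\tanh z(a)\big]z'(a).$$
The function $F$ and its derivatives are bounded, and $F(-a,-b)=-F(a,b)$. Stein's identity gives $\mathbb Ev_i=\eta b_i$, with
$$b_i=\beta(q_i)(w_*-q_iw_i)+\bar\lambda\operatorname{avg}_j\psi(r_{ij})(w_j-r_{ij}w_i).\tag{2}$$
Here $\beta(q)=\varepsilon\sum_aa\,h_a^2q^{a-1}$. Only odd $a$ occur, so $cq^{k-1}\le\beta(q)\le Cq^{k-1}$ on $[-1,1]$. Set $f_0=0$, $b_0=0$ and $S_{ij}=\mathbb E[f_if_j]$.

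**Lemma 1.** If $\eta=O(1/d)$ and $0\le i<j\le K$, then
$$\mathbb E\Delta r_{ij}=\eta\big(\langle b_i,w_j\rangle+\langle b_j,w_i\rangle\big)+\eta^2d\Big(S_{ij}-r_{ij}\frac{S_{ii}+S_{jj}}2\Big)+O(\eta^2\sqrt d),\tag{3}$$
$$\mathbb E\,e^{\tau\Delta r_{ij}}\le\exp\big(\tau\,\mathbb E\Delta r_{ij}+C\tau^2\eta^2\big)\qquad\text{whenever }|\tau|\eta\le c.\tag{4}$$

*Proof.* By (1), the new overlap is
$$\big(r_{ij}+\langle v_i,w_j\rangle+\langle v_j,w_i\rangle+\langle v_i,v_j\rangle\big)\big(1-\tfrac12\|v_i\|^2-\tfrac12\|v_j\|^2+O(\eta^4\|x\|^4)\big).$$
The $f_i$ are bounded, and $\langle v_i,w_j\rangle=\eta f_i(g_j-r_{ij}g_i)$. Also $\mathbb E|\langle x-g_iw_i,x-g_jw_j\rangle-d|\lesssim\sqrt d$, including when $i=j$. The terms of order at least three in $\eta$ have total mean $O(\eta^2)$. This gives (3).

Moreover, $|\Delta r_{ij}|\lesssim\eta(|g_i|+|g_j|)+\eta^2\|x\|^2$. The increment thus has subexponential norm $O(\eta)$, which gives (4). ∎

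## Appendix B. The Peer Kernel

*Proof of Proposition 1.* (a) For $\alpha=1$, the only factor depending on $g$ is $z'(g)$. It has no Hermite terms below degree $k-1$, so Mehler's formula applies.

(b) We have $\operatorname{sech}^2s=\int_{\mathbb R}\cos(\xi s)\varrho(\xi)\,d\xi$, where $\varrho(\xi)=\xi/(2\sinh(\pi\xi/2))>0$. At $r=0$, the variables $g,\tilde g$ are independent. Expanding the cosine of a sum, the sine terms vanish by parity. Hence
$$\psi_\alpha(0)=\alpha\varepsilon^2\int\varphi\big((1-\alpha)\varepsilon\xi\big)\,\varphi(\alpha\varepsilon\xi)\,\varrho(\xi)\,d\xi,$$
where, by Stein's identity,
$$\varphi(s)=\mathbb E[h'(g)\cos(sh(g))]=\sum_{a\ge0}\frac{(-1)^as^{2a}}{(2a+1)!}\,\mathbb E[g\,h(g)^{2a+1}].$$
Even powers of $h$ are orthogonal to $g$, so nondegeneracy says that $\varphi\not\equiv0$. For $\alpha=1/2$, the integrand is a nonzero square times $\varrho$, and the integral is positive.

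In general, let $\kappa s^{2p}$ be the leading term of $\varphi$. Then $|\varphi(s)|\le Cs^{2p}$ on $\mathbb R$, and dominated convergence gives
$$\lim_{\varepsilon\to0}\varepsilon^{-4p-2}\psi_\alpha(0)=\alpha\kappa^2\big(\alpha(1-\alpha)\big)^{2p}\int\xi^{4p}\varrho(\xi)\,d\xi>0.$$

(c) Put $I_{ab}(r)=\mathbb E[(h^ah')(g)\,(h^bh')(\tilde g)]$. Neither $h'$ nor $hh'=(h^2)'/2$ has Hermite terms below degree $k-1$. Thus $I_{ab}=O(r^{k-1})$ if $\min(a,b)\le1$. Also $I_{00}\ge cr^{k-1}$. Since $h^2h'$ is even,
$$I_{22}\ge(\mathbb E\,h^2h')^2=\tfrac19(\mathbb E\,gh^3)^2.$$
Using $\operatorname{sech}^2s=1-s^2+\frac23s^4+O(s^6)$, we obtain
$$\frac{\psi_\alpha(r)}{\alpha\varepsilon^2}\ge(c-C\varepsilon^2)\,r^{k-1}+\frac49\alpha^2(1-\alpha)^2(\mathbb E\,gh^3)^2\varepsilon^4-C\varepsilon^6,$$
with constants independent of $\varepsilon\le1$. For small $\varepsilon$, this is positive on $[-1,1]$.

It remains to construct such a link. For a compact interval $U\subset(0,\infty)$, let $\mathcal V(U)$ be the space of odd smooth functions that are supported in $U\cup(-U)$ and have no Hermite terms below degree $k$. This space is infinite-dimensional. The $k$th Hermite coefficient is a nonzero linear form on it, because Hermite polynomials are linearly independent on $U$.

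The cubic form $\mathbb E[g\,u^3]$ is also nonzero on $\mathcal V(U)$. Otherwise $\mathbb E[g\,u^2v]=0$ for all $u,v\in\mathcal V(U)$, so $s\,u(s)^2$ agrees with a polynomial on $U$. This is impossible for a nonzero $u$ that vanishes on half of $U$. Hence some element of $\mathcal V(U)$ makes both forms nonzero.

Let $N=(k+1)/2$, and let $\pm t_1,\dots,\pm t_N$ be the nodes of the $2N$-point Gauss–Hermite rule. Its weights give a positive solution of
$$\sum_{m=1}^Nc_m\mathrm{He}_{2a}(t_m)=\mathbf 1\{a=0\},\qquad0\le a<N.$$
This system is invertible, since the $t_m^2$ are distinct. Fix $u_0\in\mathcal V(U_0)$ that makes both forms nonzero, with $U_0$ away from the nodes. For short disjoint intervals $U_m\ni t_m$, choose $u_m\in\mathcal V(U_m)$ with $\mathbb Eu_m^2=1$ and with zero $k$th coefficient. Put
$$h=\delta u_0+\sum_{m=1}^N\sqrt{c_m}\,u_m.$$
The supports are disjoint, so the equations $\mathbb E[h^2\mathrm{He}_{2a}]=\mathbf 1\{a=0\}$, $0\le a<N$, are linear in the $c_m$. They tend to the system above as $\delta\to0$ and the intervals shrink. They therefore have a positive solution for some $\delta\ne0$, and this solution does not depend on the sign of $\delta$. At least one sign gives $\mathbb E[gh^3]\ne0$. The function $h^2$ is even, and $h$ has information exponent $k$. Rescaling so that $|h|\le1$ finishes the construction. ∎

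## Appendix C. Theoretical Analysis of the KL Divergence

*Proof of Theorem 1.* We show that all overlaps stay small, including those between students. By (2) and Proposition 1(a), we have $\|b_i\|\lesssim R^{k-1}$, because the term $j=i$ in (2) is zero.

We next show that the second-order term of (3) pushes each overlap toward zero. Put $p=\tanh\circ z$ and $\nu=\mathbb E[p(g)^2z'(g)^2]$. For $i\ge1$,
$$f_i=(y+Y_i)z'(g_i),\qquad Y_i=-(1+\lambda)p(g_i)+\frac\lambda{K-1}\sum_{a\ne i}p(g_a).$$
Hence, for $i,j\ge1$,
$$S_{ij}=\mathbb E\big[z'(g_i)z'(g_j)\big(1+h(g_0)(Y_i+Y_j)+Y_iY_j\big)\big].$$
This is a linear combination of expected products of univariate functions of at most four Gaussians. The absolute values of its coefficients have bounded sum.

Let $i\ne j$, and expand each product to first order by Price's theorem. Since $\mathbb Ez'=\mathbb Ez''=0$, a product has expectation $O(R^2)$ if its factor in $g_i$ or in $g_j$ is $z'$ alone. The only other product is $(pz')(g_i)\,(pz')(g_j)$. Its coefficient is
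$$(1+\lambda)^2+\frac{\lambda^2}{(K-1)^2}\le(1+\lambda)^2+1.$$
Its expectation is $(\mathbb E\,gpz')^2r_{ij}+O(R^2)$, and $(\mathbb E\,gpz')^2\le\nu$ by Cauchy–Schwarz.

Expanding to order zero gives $S_{ii}\ge\mathbb Ez'^2+(1+\lambda)^2\nu-O(R)$. Since $S_{00}=S_{0j}=0$, we conclude that for all $0\le i<j\le K$,
$$S_{ij}-r_{ij}\frac{S_{ii}+S_{jj}}2=-\omega_{ij}r_{ij}+O(R^2),\qquad\omega_{ij}\ge\omega:=\tfrac12\mathbb E[(1-p^2)z'^2]>0.$$

Let $\zeta=\ell/\sqrt d$, and let $X$ be one of the variables $\pm r_{ij}$. If $R\le\zeta$ and $X\ge\zeta/2$, then (3) and the arithmetic–geometric mean inequality give
$$\mathbb E\Delta X\le C\eta\zeta^{k-1}-\frac\omega4\eta^2d\zeta\le\frac{C'\zeta^{2k-3}}d-\frac\omega8\eta^2d\zeta.$$
Take $\tau=c\,d\zeta$ with $c$ small. Then $\tau\eta=o(1)$, and (4) gives $\mathbb Ee^{\tau\Delta X}\le\exp(C\zeta^{2k-2})$. If instead $X<\zeta/2$, then $\mathbb Ee^{\tau(X+\Delta X)}\le2e^{\tau\zeta/2}$.

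With probability $1-o(1)$, the initialization has $R\le\zeta/2$. Condition on such an initialization, and stop the process when $R$ first exceeds $\zeta$. At time $t=\lfloor\zeta^{-(2k-2)}\rfloor$, the stopped process satisfies
$$\mathbb Ee^{\tau X(t)}\le(1+2t)\,e^{\tau\zeta/2}\exp(Ct\zeta^{2k-2})\lesssim d^{k-1}e^{\tau\zeta/2}.$$
By Markov's inequality, $\Pr(X(t)>\zeta)\lesssim d^{k-1}e^{-c\ell^2/2}$. A union bound over the $O(K^2)$ choices of $X$ completes the proof. ∎

## Appendix D. Theoretical Analysis of the Rényi Divergence

The signal in the cohort mean is far smaller than the noise in any one student. To detect it, we show that the cohort remains almost symmetric under $w\mapsto-w$. We measure the asymmetry by the odd moments among
$$M_m=\operatorname{avg}_iw_i^{\otimes m},\qquad M_0=1.$$
Write
$$\bar q=\langle M_1,w_*\rangle,\qquad\bar\beta=\operatorname{avg}_i\beta(q_i)(1-q_i^2)\ge0,\qquad\gamma=\eta\bar\lambda\psi(0),\qquad J=2k+1.$$
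Since $\psi(0)>0$, we have $\gamma\asymp\eta\lambda$.

### D.1 Moments of the Cohort

**Lemma 2.** Let $\eta d\le d^{-(k-2)/4}$ and $\lambda\le1$. Let $u,\chi,\rho$ satisfy
$$K^{-1/2}\le u\le\rho\le\tfrac12,\qquad d^{-1/2}\le\chi\le\rho,\qquad\rho^J\le u^2.$$
Suppose that $R\le\rho$, that $Q\le\chi$, and that $\|M_m\|\le u$ for all odd $m\le J$. Then, for these $m$ and for students $i\ne j$:

(a) $\big\|\mathbb E\Delta M_m-\mathbf 1\{m=1\}\gamma M_1\big\|\lesssim\gamma\rho u+\eta\chi^{k-1}+\eta^2du$.

(b) $\big|\mathbb E\Delta\bar q-\gamma\bar q-\eta\bar\beta\big|\lesssim(\gamma+\eta^2d)\,\rho\min(u,\chi)+\eta^2d|\bar q|+\eta\chi^k+\eta^3d^{3/2}$.

(c) $\mathbb E\|\Delta M_m\|^2\lesssim\eta^2d\,(u^2+\rho^{k-1})$ and $\mathbb E(\Delta\bar q)^2\lesssim\eta^2\ell^2(u^2+\rho^{k-1})$.

(d) $|\mathbb E\Delta r_{ij}|\lesssim\gamma(u+\rho^2)+\eta\chi^{k-1}+\eta^2d\rho$ and $|\mathbb E\Delta q_i-\gamma\bar q|\lesssim\gamma\rho\chi+\eta\chi^{k-1}+\eta^2d\chi$.

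*Proof.* **Averages over the cohort.** We have $\|M_m\|^2=\operatorname{avg}_{i,j}r_{ij}^m\le1/K+\rho^m$. Thus every odd moment, of any order, is $O(u)$, and every moment of positive order is $O(\rho)$.

Consider a bounded number of averaged indices $i_1,\dots,i_p$. Take a monomial in the overlaps $r_{i_ai_b}$, $a\ne b$, and multiply it by a tensor product $W$ of vectors $w_{i_a}$. The average is a contraction of $M_{m_1},\dots,M_{m_p}$, where $m_a$ counts the occurrences of $i_a$. No tensor is contracted with itself, so Cauchy–Schwarz bounds the norm by $\prod_a\|M_{m_a}\|$.

Now let $\Gamma$ be a function of these overlaps of the form $\mathbb EH(g_{i_1},\dots,g_{i_p})$, possibly multiplied by a polynomial in them. Expand it to degree $J-1$ by Price's theorem. Only an $O(1/K)$ fraction of tuples has a repeated index, so the averaged remainder is $O(\rho^J+1/K)=O(u^2)$. We draw two consequences.

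First, suppose that $W$ has an odd number of factors. Then some $m_a$ is odd. For a nonconstant monomial, at least two of the $m_a$ are positive. Writing $\Gamma(0)$ for the value at zero overlaps, we get
$$\|\operatorname{avg}W\|\lesssim u,\qquad\|\operatorname{avg}\,(\Gamma-\Gamma(0))W\|\lesssim\rho u.\tag{5}$$
Since also $\operatorname{avg}|\Gamma-\Gamma(0)|\lesssim\rho$, it follows that
$$|\operatorname{avg}\,(\Gamma-\Gamma(0))\,q_{i_a}|\lesssim\rho\min(u,\chi).\tag{6}$$

Second, suppose that $p=4$ and that $\Gamma$ changes sign when both $w_{i_1}$ and $w_{i_2}$ do. Every monomial in its expansion then has odd $m_1+m_2$ and odd $m_3+m_4$. It therefore involves two odd moments, and
$$|\operatorname{avg}\Gamma|\lesssim u^2.\tag{7}$$

**Parts (a) and (b).** By (1),
$$\Delta(w_i^{\otimes m})=m\operatorname{Sym}(w_i^{\otimes(m-1)}\otimes v_i)+\binom m2\operatorname{Sym}(w_i^{\otimes(m-2)}\otimes v_i^{\otimes2})-\frac m2\|v_i\|^2w_i^{\otimes m}+O(\|v_i\|^3),\tag{8}$$
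where the second term is absent for $m=1$. The remainder has mean $O(\eta^3d^{3/2})$, and $\eta^3d^{3/2}\le\eta\chi^{k-1}$.

For the linear term, use (2). The labels contribute $O(\eta\chi^{k-1})$. By (5), the peers contribute
$$\gamma m\operatorname{Sym}(M_{m-1}\otimes M_1)+O(\gamma\rho u),$$
which is $O(\gamma\rho u)$ when $m\ge3$. When $m=1$, (6) shows that the total component along $w_*$ is $\eta\bar\beta+\gamma\bar q+O(\gamma\rho\min(u,\chi))$.

For the quadratic terms, averaging over $y$ turns $f_i^2$ into $\operatorname{avg}_{j,j'}(H+\tilde H)$, where
$$H=z'(g_i)^2+F(g_i,g_j)F(g_i,g_{j'}),\qquad\tilde H=2h(g_0)z'(g_i)F(g_i,g_j).$$
With $P_i=I-w_iw_i^\top$, Stein's identity gives
$$\mathbb E\big[H\,(P_ix)^{\otimes2}\big]=\mathbb E[H]\,P_i+P_i\,\mathbb E[\nabla^2H]\,P_i.$$
The same identity holds for $\tilde H$, and taking traces handles the term with $\|v_i\|^2$.

The contribution of $H$ is therefore a sum of boundedly many symmetrized terms of the forms $O(\eta^2d)\operatorname{avg}\Gamma W$ and $O(\eta^2)\operatorname{avg}\Gamma W\otimes I$. In each of them, $W$ has an odd number of factors. By (5) and $\|I\|=\sqrt d$, the total is $O(\eta^2du)$. For $m=1$, only the first form occurs, with $W=w_i$. By (6), its component along $w_*$ is $O\big(\eta^2d\,(|\bar q|+\rho\min(u,\chi))\big)$.

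For $\tilde H$, note that the projection of $w_*$ on $\operatorname{span}(w_i,w_j)$ has norm at most $2\chi$. By Mehler's formula, $\mathbb E\tilde H=O(\chi^k)$, and $\mathbb E\nabla^2\tilde H$ is a sum of at most nine rank-one matrices of norm $O(\chi^{k-2})$. The contribution of $\tilde H$ is thus $O(\eta^2(d\chi^k+\chi^{k-2}))=O(\eta\chi^k)$. This proves (a) and (b).

**Part (c).** The average of the linear term in (8) is $\eta m\operatorname{Sym}(X\otimes x-Y)$, where
$$X=\operatorname{avg}_if_iw_i^{\otimes(m-1)},\qquad Y=\operatorname{avg}_if_ig_iw_i^{\otimes m}.$$
Split $f_i$ into the two parts shown in (1). The functions $z'(g)$ and $gz'(g)$ have no Hermite terms below degrees $k-1$ and $k-2$, respectively. By Mehler's formula, the label parts of $X$ and $Y$ have second moments $O(\operatorname{avg}_{i,i'}|r_{ii'}|^{k-1})=O(u^2+\rho^{k-1})$.

The second moments of the other parts are the averages of
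$$\mathbb E[F(g_i,g_j)F(g_{i'},g_{j'})]\,r_{ii'}^{m-1}\qquad\text{and}\qquad\mathbb E[g_iF(g_i,g_j)\,g_{i'}F(g_{i'},g_{j'})]\,r_{ii'}^m.$$
Both expressions change sign with $(w_i,w_j)$, because $F$ and $m$ are odd. Their averages are $O(u^2)$ by (7).

Since $X$ is bounded, $\mathbb E[\|X\|^2\|x\|^2]\le2d\,\mathbb E\|X\|^2+e^{-cd}$. For $m=1$, likewise $\mathbb E[X^2g_0^2]\le\ell^2\,\mathbb EX^2+e^{-c\ell^2}$. The linear terms therefore satisfy both bounds in (c).

The rest of $\Delta M_m$ is $O(\eta^2\|x\|^2)$. Its second moment is $O(\eta^4d^2)$, which suffices because $\eta^2d\le d^{-k/2}\le\rho^{k-1}$. The rest of $\Delta\bar q$ is $O(\eta^2\|x\|^2\chi+\eta^3\|x\|^3)$. Its second moment is at most
$$C\eta^2\big((\eta d)^2\chi^2+(\eta d)^4/d\big)\lesssim\eta^2\rho^{k-1}.$$

**Part (d).** From (2),
$$\langle b_i,w_j\rangle=\bar\lambda\psi(0)\langle M_1,w_j\rangle+O(\lambda\rho^2+\chi^{k-1}),\qquad\langle b_i,w_*\rangle=\bar\lambda\psi(0)\bar q+O(\lambda\rho\chi+\chi^{k-1}).$$
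Moreover,
$$S_{ij}=\operatorname{avg}_{a,b}\mathbb E\big[(yz'(g_i)+F(g_i,g_a))\,(yz'(g_j)+F(g_j,g_b))\big].$$
Suppose that $i,j,a,b$ are distinct and that all overlaps, including those with $w_*$, are zero. Given $y$, the two factors are then independent and centered. Price's theorem thus gives $S_{ij}=O(\rho+1/K)=O(\rho)$. Substituting into (3) proves (d). ∎

### D.2 Learning from the Peers

Let $\theta,\lambda,K$ be as in Theorem 2, and set
$$A=2k+3,\qquad\eta=\frac{\theta^{2(k-2)}}{\lambda d\,\ell^A},\qquad\theta'=\theta\ell^{-A-2}.$$

**Lemma 3.** There is a deterministic $n\lesssim\ell^{A+1}d\,\theta^{-2(k-2)}$ such that, with probability $1-o(1)$, every student has $q_i(n)\ge2\theta'$.

*Proof.* **Scales.** Put $e_t=(1+\gamma)^t$, so that $\gamma\sum_{s<t}e_s\le e_t$. Define
$$\mu_t=\frac{d^{-(k-1)/2}}\lambda e_t,\qquad u_t=\frac{\ell\mu_t}\theta,\qquad\rho_t=\frac\ell{\sqrt d}+\ell u_t,\qquad\chi_t=\frac\ell{\sqrt d}+\ell^{k+1}\mu_t.$$
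Here $\mu_t$ is the scale of the signal in the cohort mean, and $u_t$ will bound the norm of that mean. The hypotheses give
$$K\ge\theta^2/\mu_0^2,\qquad\mu_0\le d^{-1/2-c_0},\qquad d^{-(k-1)/2}\le u_0\le\ell d^{-2c_0},\qquad\eta d\le d^{-(k-2)/4}\ell^{-A}.$$
Let $n$ be the first $t$ with $u_t\ge\ell^{-A}$. Then $\gamma n\asymp\ell$, which gives the claimed bound on $n$.

For $t\le n$, we have
$$u_t\le2\ell^{-A},\qquad\rho_t\lesssim\ell^{1-A},\qquad\chi_t/\theta\lesssim\ell^{-k-3},$$
and $(u_t,\chi_t,\rho_t)$ satisfies the numerical hypotheses of Lemma 2. Using $\lambda\ge\theta^{k-2}$, we obtain
$$\eta^2d\lesssim\gamma\ell^{-A},\qquad\eta\chi_t^{k-1}\lesssim\gamma\ell^{-k-3}\chi_t,\qquad\eta\chi_t^{k-1}\lesssim\gamma\big(\ell^{k-1}\mu_0+\ell^{-2}\mu_t\big).\tag{9}$$
For the last bound, treat the two summands of $\chi_t$ separately. We also have
$$\eta^2d\,(u_t^2+\rho_t^{k-1})\lesssim\gamma\ell^{-6}u_t^2.\tag{10}$$
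Indeed, the terms containing $u_t$ are covered by the first bound in (9). For the remaining term, the condition $\theta\le d^{-1/4}$ gives
$$\frac{\eta^2d\,(\ell/\sqrt d)^{k-1}}{\gamma u_0^2}\asymp\ell^{k-3-A}(\theta^2\sqrt d)^{k-1}\le\ell^{-6}.$$

**One-step bounds.** Let $\sigma$ be the first time at which one of the following fails:
$$\|M_m\|\le u_t\ \ (m\le J\text{ odd}),\qquad R\le\rho_t,\qquad Q\le\chi_t,\qquad|\bar q|\le\ell^k\mu_t.\tag{11}$$
For $t<\min(\sigma,n)$, Lemma 2 together with (9) and (10) gives
$$\big\|\mathbb E\Delta M_m-\mathbf 1\{m=1\}\gamma M_1\big\|\lesssim\gamma\ell^{-2}u_t,\qquad\mathbb E\|\Delta M_m\|^2\lesssim\gamma\ell^{-6}u_t^2,\tag{12}$$
$$\big|\mathbb E\Delta\bar q-\gamma\bar q-\eta\bar\beta\big|\lesssim\gamma\ell^{-2}\mu_t,\qquad\mathbb E(\Delta\bar q)^2\lesssim\gamma\ell^{-6}\mu_t^2,\tag{13}$$
$$|\mathbb E\Delta r_{ij}|\lesssim\gamma(u_t+\ell^{-2}\rho_t),\qquad|\mathbb E\Delta q_i-\gamma\bar q|\lesssim\gamma\ell^{-k-3}\chi_t.\tag{14}$$
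We check (13) in detail. Its variance bound follows from (10) and $u_t/\sqrt d\le\ell d^{-c_0}\mu_t$. For the first error in Lemma 2(b),
$$\rho_t\min(u_t,\chi_t)\le\frac{\ell u_t}{\sqrt d}+\ell u_t\chi_t\lesssim(\ell^3d^{-c_0}+\ell^{k+2-A})\mu_t.$$
The other three errors satisfy
$$\eta^2d|\bar q|\lesssim\gamma\ell^{k-A}\mu_t,\qquad\eta\chi_t^k\lesssim\gamma d^{-1/4}\ell^{k-1}\mu_t,\qquad\eta^3d^{3/2}\lesssim\gamma\ell^{-2A}\mu_0.$$

**A good event.** With probability $1-o(1)$, the initialization satisfies
$$R\lesssim\sqrt{\ell/d},\qquad\|M_m\|=o(u_0)\ \ (m\le J\text{ odd}),\qquad\bar q=o(\mu_0),\qquad\operatorname{avg}_iq_i^2\ge\frac1{2d}.$$
The first statement is a union bound. The next two follow from $\mathbb E\|M_m\|^2=1/K\le u_0^2/\ell^2$ and $\mathbb E\bar q^2=1/(Kd)\le d^{-2c_0}\mu_0^2$. The last follows from Chebyshev's inequality, since $K\to\infty$.

By (12), the martingale
$$\sum_{s<\min(t,\sigma)}\frac{\Delta M_m(s)-\mathbb E\Delta M_m(s)}{e_{s+1}}$$
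has second moment $O(\ell^{-5}u_0^2)$ at time $n$. By Doob's inequality, it is $o(u_0)$ uniformly in $t\le n$, with probability $1-o(1)$. By (13), the corresponding martingale for $\bar q$ is likewise $o(\mu_0)$.

Finally, apply (4) with $\tau=\pm c\ell/(\eta\sqrt n)$ and the maximal inequality for supermartingales. Outside an event of probability $O(K^2e^{-c'\ell^2})$, the martingale part of every $r_{ij}$ and every $q_i$ stays below $\ell\eta\sqrt n$ in absolute value up to time $n$. This bound is $o(d^{-1/2})$, because $\eta^2dn\lesssim\ell^{1-A}$. We work on the intersection of all these events.

**The bounds persist.** Let $t\le\min(\sigma,n)$. Summing (12) with weights $1/e_{s+1}$ gives $\|M_1(t)\|=o(u_t)$. For $m\ge3$, the accumulated drift is $O(\ell^{-2}u_t)$, and summation by parts bounds the martingale part by $2e_t\cdot o(u_0)$. Hence $\|M_m(t)\|=o(u_t)$ as well.

Similarly, (13) gives
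$$\frac{\bar q(t)}{e_t}=\sum_{s<t}\frac{\eta\bar\beta(s)}{e_{s+1}}+o(\mu_0).\tag{15}$$
By the last bound in (9), the sum is $O(\ell^{k-1}\mu_0)$. Thus $|\bar q(t)|=o(\ell^k\mu_t)$.

Summing (14) gives, uniformly in $i$,
$$q_i(t)-q_i(0)=\gamma\sum_{s<t}\bar q(s)+o(d^{-1/2}+\mu_t).\tag{16}$$
Hence $Q(t)\lesssim\sqrt{\ell/d}+\ell^k\mu_t=o(\chi_t)$. For two students, (14) also gives $|r_{ij}(t)|\lesssim\sqrt{\ell/d}+u_t+\rho_t/\ell=o(\rho_t)$. All the bounds in (11) thus hold at time $\min(\sigma,n)$, and so $\sigma>n$.

**The signal reaches every student.** For $s\le1/\gamma$, we have $e_s\le3$ and $\ell^k\mu_s=o(d^{-1/2})$. By (16), each $q_i$ has then moved by $o(d^{-1/2})$, so $\operatorname{avg}_iq_i(s)^2\ge1/(3d)$. Jensen's inequality gives $\bar\beta(s)\gtrsim d^{-(k-1)/2}$.

All terms of the sum in (15) are nonnegative. Those with $s\le1/\gamma$ add up to at least $c\,\eta d^{-(k-1)/2}/\gamma\asymp\mu_0$. Consequently $\bar q(n)\gtrsim\mu_n\ge\theta\ell^{-A-1}$. Subtracting from (16) its average over $i$ gives
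$$q_i(n)-\bar q(n)=O(\sqrt{\ell/d})+o(\mu_n)=o(\mu_n).$$
Therefore $q_i(n)\ge2\theta'$ for every $i$. ∎

### D.3 Learning from the Labels

**Lemma 4.** Suppose that $q_i\ge2\theta'$ for all $i$, and that $\lambda'\in[0,1]$ satisfies $\lambda'\psi\ge0$ on $[-1,1]$. Use the weight $\lambda'$ and the rate $\eta'=\theta'^{\,k-2}/(d\ell)$. There is a deterministic $n'\lesssim d\ell\,\theta'^{-2(k-2)}$ such that, with probability $1-o(1)$, every student has $q_i\ge1-d^{-1/4}$ after $n'$ steps.

*Proof.* Restart time at zero. For a small constant $c_1$, define the barrier
$$a_0=\theta',\qquad a_{t+1}=a_t+c_1\eta'a_t^{k-1}(1-a_t).$$
Let $n'$ be the first time at which $1-a_t\le d^{-1/4}$. Counting the doublings of $a_t$, and then the halvings of $1-a_t$, gives $n'\lesssim(\theta'^{-(k-2)}+\ell)/\eta'$. This is the claimed bound, and it implies $n'd\eta'^2\lesssim1/\ell$.

Put $V_i=\exp(-\sqrt d\,(q_i-a_t))$ and $V=\sum_iV_i$. Initially $V\le Ke^{-\sqrt d\,\theta'}=o(1)$. If $V<1$, then every $q_i$ exceeds $a_t$. It therefore suffices to show that $V$ stays below $1$.

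Suppose that $V<1$ at some time $t<n'$, and let $\bar\lambda'=\lambda'K/(K-1)$. Write $q_j-r_{ij}q_i=(q_j-q_i)+(1-r_{ij})q_i$, where the last term is nonnegative. Then (2) and (3) give
$$\mathbb E\Delta q_i\ge\eta'\bar\lambda'\operatorname{avg}_j\psi(r_{ij})(q_j-q_i)+D_i,\qquad D_i=c\eta'q_i^{k-1}(1-q_i)-C\eta'^2d\,q_i.$$

If $q_i\le a_t+\ell^2/\sqrt d$, then $a_t\le q_i\le2a_t$ and $1-q_i\ge(1-a_t)/2$. Also $a_t^{k-2}(1-a_t)\gtrsim\theta'^{\,k-2}=\ell\eta'd$. Hence $D_i\ge a_{t+1}-a_t$ when $c_1$ is small. For every other student, $V_i\le e^{-\ell^2}$ and $D_i-(a_{t+1}-a_t)\ge-C\eta'$.

By (4), and since $\mathbb E\Delta q_i=O(\eta')$,
$$\mathbb EV_i(t+1)\le V_i\Big(1-\sqrt d\,\big(\mathbb E\Delta q_i-(a_{t+1}-a_t)\big)+Cd\eta'^2\Big).$$
After summation over $i$, the peer terms have a favorable sign:
$$\bar\lambda'\sum_{i,j}\psi(r_{ij})V_i(q_j-q_i)=\frac{\bar\lambda'}2\sum_{i,j}\psi(r_{ij})(V_i-V_j)(q_j-q_i)\ge0.$$
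Therefore
$$\mathbb EV(t+1)\le(1+Cd\eta'^2)V(t)+Ke^{-\ell^2}.$$
Stop the process when $V$ first reaches $1$. By Markov's inequality, this happens by time $n'$ with probability $O(V(0)+n'Ke^{-\ell^2})=o(1)$. ∎

*Proof of Theorem 2.* Apply Lemma 3 and then Lemma 4. Both learning rates are at most $1/d$, and the total number of steps is $\tilde O(d\,\theta^{-2(k-2)})$. The bound on the test error follows from Appendix A. ∎
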